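\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\S}{\mathcal S}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\f}{\mathbf f}
\newcommand{\e}{\mathbf e}
\newcommand{\cv}{\mathbf c}
\newcommand{\tv}{\boldsymbol\theta}
\newcommand{\err}{\boldsymbol\xi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OMP}{\texttt{OMP}}
\newcommand{\DJO}{\texttt{DJ-OMP}}

\begin{document}
\title{Sharp Recovery Guarantees for Distributed-OMP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
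Distributed joint orthogonal matching pursuit (\DJO) estimates the support of a $K$-sparse regression vector in dimension $d$ by voting, with $O(K\log d)$ bits per machine. For deterministic designs of coherence $\mu$, Amiraz, Krauthgamer and Nadler proved that it succeeds at signal-to-noise ratios $r\gtrsim\mu$. We prove that $r>4\mu^2$ suffices, up to a term that vanishes with $d$, whenever the mutual incoherence condition holds. Above this level we find the exact worst-case exponent of the number of machines. The quadratic rate is optimal, since below a level of order $\mu^2$ the scheme can fail with any number of machines. For small $\mu$, this level is asymptotic to $\mu^2$ when $K\mu\to0$, and to $4\mu^2$ when $0.3\le K\mu\le0.49$.
\end{abstract}

\section{INTRODUCTION}

In sparse linear regression, a response depends on only a few of many explanatory variables. The standard model is
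\begin{equation}\label{eq:model}
y=\x^\top\tv+\sigma\xi,\qquad \xi\sim\mathcal N(0,1),
\end{equation}
where $\tv\in\R^d$ has $K\ll d$ nonzero entries. A basic task is to identify their locations, the support $\S$.

Suppose the samples are divided among $M$ machines that report to a fusion center. Averaging debiased Lasso estimates is statistically efficient \citep{lee,battey}, but each machine must solve many optimization problems and transmit $d$ numbers. Voting schemes built on orthogonal matching pursuit (\OMP) are much cheaper. In the scheme \DJO, each machine nominates one variable per round, and the center keeps the most popular one.

\citet{akn24} showed that \DJO{} can succeed at a signal-to-noise ratio (SNR) $r<1$, where $r=1$ is roughly what one machine needs on its own. Their design matrices are deterministic and may coincide across machines. For small coherence $\mu$, their theorem requires $r\gtrsim\mu+\log(2K)/\log d$. Once $K\mu$ exceeds about $1/4$, it requires $r>0.34$. They left open whether these conditions, or their bound on the number of machines, are needed.

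Our main result, Theorem~\ref{thm:main}, is a stronger guarantee for the same algorithm under the same coherence condition. When $K\mu$ is bounded away from its limit $1/2$, it requires only
\[
r\gtrsim\mu^2+1/\log^2d .
\]
It also uses fewer machines, and it remains informative when $K>\log_2d$, where the earlier probability bound is vacuous. Theorems~\ref{thm:exp} and~\ref{thm:floor} show that both the exponent of the number of machines and the dependence on $\mu$ are optimal for \DJO.

The proof has two new ingredients. The earlier analysis bounds the probabilities of a correct vote and of an incorrect vote separately. It thus pays for the fluctuations of the largest competing correlation, whose relative size is $\sqrt\mu$. We compare the two probabilities after conditioning on all the noise outside a plane. Both indices then face almost the same competitors, and the loss drops to order $\mu$. The second ingredient is a direction in noise space that raises a support correlation and lowers its competitors at the same time. It yields the exact exponent.

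\paragraph{Notation}
Logarithms are natural, $[d]=\{1,\dots,d\}$, $x_+=\max\{x,0\}$, and $\Phi^c$ is the standard Gaussian upper tail. Constants in $O(\cdot)$ are absolute. Throughout,
\[
T=\sqrt{2\log d}.
\]

\section{PROBLEM SETUP}

Machine $m\in[M]$ has a deterministic matrix $\X^{(m)}\in\R^{n\times d}$ with nonzero columns $\x_i^{(m)}$, and observes
\[
\y^{(m)}=\X^{(m)}\tv+\sigma\err^{(m)}.
\]
The vectors $\err^{(m)}\sim\mathcal N(0,\mathbf I_n)$ are independent. No relation between the matrices is assumed. The center knows $K=|\S|$ and must output $\S$ exactly. Neither $\sigma$ nor the signal strength is known.

\section{THE DISTRIBUTED OMP SCHEME}

We analyze \DJO{} as defined by \citet{akn24}. The center starts from $s=\emptyset$, and the following round is repeated $K$ times.
\begin{enumerate}
\item Machine $m$ computes the least squares residual $\mathbf r^{(m)}$ of $\y^{(m)}$ on the columns indexed by $s$.
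\item It votes for the index $i$ that maximizes $|\ip{\x_i^{(m)}}{\mathbf r^{(m)}}|/\|\x_i^{(m)}\|$.
\item The center adds to $s$ an index with the most votes, breaking ties arbitrarily, and broadcasts it.
\end{enumerate}
The output is the final set $s$.

\paragraph{Computation and Communication Complexity.}
Each machine performs $O(ndK)$ operations and exchanges $O(K\log d)$ bits.

\paragraph{Related Works.}
\citet{wv} analyzed a similar scheme for noiseless measurements with independent random designs. \citet{akn22} studied voting for sparse normal means, which corresponds to orthogonal designs, and showed that about $d^{(1-\sqrt r)^2}$ machines suffice. \citet{fn} obtained a comparable tradeoff by thresholding debiased Lasso estimates. Their designs are Gaussian, and each machine solves $d+1$ Lasso problems. \citet{chang} recently studied signed voting for quantile regression. To our knowledge, Theorem~4.1 of \citet{akn24} is the best previous guarantee for \DJO{} with deterministic designs.

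\section{THEORETICAL RESULTS}

We first define the coherence condition and the SNR. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Distributed Coherence Condition.}
Let $\mu>0$ be an upper bound on $|\ip{\x_i^{(m)}}{\x_j^{(m)}}|/(\|\x_i^{(m)}\|\|\x_j^{(m)}\|)$ over all $m$ and all $i\ne j$. We assume the max-MIP condition
\begin{equation}\label{eq:mip}
\lambda:=1-(2K-1)\mu>0,
\end{equation}
which imposes the mutual incoherence property of \citet{tropp} at every machine. Define
\begin{equation}\label{eq:nu}
\nu=\frac{K\mu^2}{1-(K-1)\mu}=\frac{K\mu^2}{\lambda+K\mu}.
\end{equation}
Then $\mu-\nu=\mu\lambda/(\lambda+K\mu)$, and $\mu^2\le\nu<\mu$.

\paragraph{SNR Regime.}
Following \citet{akn24}, we say that the SNR is at least $r$ if
\begin{equation}\label{eq:snr}
\|\x_k^{(m)}\|\,|\theta_k|\ge\sqrt r\,\frac{\sigma T}{\lambda}\qquad\text{for all }k\in\S,\ m\in[M].
\end{equation}
For fixed $K$ and $r>1$, a single machine succeeds with high probability \citep{bee}. Our interest is in $r<1$.

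\subsection{Support Recovery Guarantee}

The guarantee involves two quantities,
\begin{equation}\label{eq:bQ}
b=\frac{(\sqrt{1-\nu}-\sqrt r)_+}{\sqrt{1-2\mu+\nu}},\qquad Q=\min\{2\mu,\,2/3\}.
\end{equation}
By \eqref{eq:mip}, $Q=2\mu$ whenever $K\ge2$. Let $\eta\in(0,1)$ be the allowed failure probability.

\begin{assumption}\label{as:M}
The number of machines satisfies
\[
M\ge M_c:=\frac{8K\log(2^Kd/\eta)}{\Phi^c(bT)}.
\]
\end{assumption}

\begin{assumption}[SNR Condition]\label{as:r}
The SNR is at least $r$, where $\sqrt r\ge Q+\epsilon_d$ and
\[
\epsilon_d=\begin{cases}C/\log d&\text{if }\lambda\ge(\log d)^{-1/5},\\ C/\sqrt{\log d}&\text{otherwise.}\end{cases}
\]
\end{assumption}

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $d_0$ such that the following holds for all $d\ge d_0$ and $K\le d/2$. Under the max-MIP condition \eqref{eq:mip} and Assumptions~\ref{as:M} and~\ref{as:r}, \DJO{} outputs $\S$ with probability at least $1-\eta$.
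\end{theorem}

This improves Theorem~4.1 of \citet{akn24} in three respects.

\emph{SNR.} Their condition implies
\[
\sqrt r\ge\min\Big\{\frac{\sqrt\mu}{1-2\mu},\ \frac{\sqrt2}{\sqrt2+1-\mu}\Big\},
\]
where the first entry is omitted if $(4K-1)\mu-2K\mu^2\ge1$. This bound always exceeds $Q$. So for every fixed $K$ and $\mu$ and large $d$, our condition is strictly weaker. For example, let $K=5$ and $d\to\infty$. At $\mu=0.01$ the requirement on $r$ falls from more than $0.01$ to $0.0004$. At $\mu=0.06$ it falls from more than $0.36$ to $0.0144$.

\emph{Number of machines.} They require $M\ge16K\log d/\Phi^c(b'T)$, where $b'\ge(1-\sqrt r)/(1-\mu)$. For $r<1$ we have $b<b'$, because $\nu\ge\mu^2$. At their confidence level $\eta=2^{K+1}/d$, the numerator of $M_c$ is also below $16K\log d$.

\emph{Sparsity and confidence.} Our failure probability is arbitrary, and $d_0$ depends on no other parameter. In particular, $K$ may grow polynomially with $d$.

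\begin{remark}
The probability bounds in the proof treat one machine at a time. The theorem therefore also covers machine-specific vectors $\tv^{(m)}$ that have a common support and satisfy \eqref{eq:snr}.
\end{remark}

\subsection{Tightness of the Guarantee}

Fix $K$ and $\mu$ satisfying \eqref{eq:mip}. Let $d\to\infty$, with any sample size $n=n(d)$ such that $n/\log d\to\infty$. Denote by $\mathcal P(d,M,r)$ the infimum of the success probability of \DJO{} over all designs of coherence at most $\mu$ and all $K$-sparse vectors of SNR at least $r$.

\begin{theorem}\label{thm:exp}
Fix $r>Q^2$ and $\beta>0$. Then
\[
\lim_{d\to\infty}\mathcal P(d,\lceil d^\beta\rceil,r)=\begin{cases}1&\text{if }\beta>b^2,\\0&\text{if }\beta<b^2,\end{cases}
\qquad b^2=\frac{(\sqrt{1-\nu}-\sqrt r)_+^2}{1-2\mu+\nu}.
\]
\end{theorem}

Next we allow arbitrarily many machines, and define the \emph{SNR floor}
\[
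r_*=\inf\big\{r:\ \textstyle\sup_M\mathcal P(d,M,r)\to1\text{ as }d\to\infty\big\}.
\]

\begin{theorem}\label{thm:floor}
The floor satisfies the following bounds, where $C'$ is an absolute constant.
\begin{enumerate}
\item[(a)] $\sqrt{r_*}\le Q$. If $\lambda>K\mu$, then also $\sqrt{r_*}\le\mu\lambda/(\lambda-K\mu)$.
\item[(b)] $\sqrt{r_*}\ge\sqrt{1-\nu}-\sqrt{1-2\mu+\nu}>0$.
\item[(c)] If $K\mu\le0.49$, then $\sqrt{r_*}\ge\mu-C'\mu^2$. If in addition $K\mu\ge0.3$, then $\sqrt{r_*}\ge2\mu-C'\mu^2$.
\end{enumerate}
If $\sqrt r$ is below any of these lower bounds, then $\sup_M\mathcal P(d,M,r)\to0$.
\end{theorem}

Thus $r_*=(1+O(K\mu))\mu^2$ for small $K\mu$, and $r_*=(4-O(\mu))\mu^2$ for $0.3\le K\mu\le0.49$. In particular, the factor $2$ in $Q$ cannot be replaced by a smaller constant.

\section{DISCUSSION}

Coherence affects \DJO{} in two ways. It changes the exponent of the number of machines from $(1-\sqrt r)^2$ to $b^2$. It also creates an SNR floor of order $\mu^2$. Below the floor, a wrong index can be more likely to receive a vote than all the correct ones together, so more machines do not help.

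Our lower bounds concern \DJO{} with worst-case designs, and make no claim about other protocols. We have not optimized $C$, $d_0$ or the dependence of $M_c$ on $K$. The leading constant of the floor remains open when $K\mu$ tends to a positive limit outside $[0.3,0.49]$. The exponent for $r$ between $r_*$ and $Q^2$ is open as well.

\appendix
\section{PROOFS}\label{sec:proofs}

Section~\ref{sec:vote} derives Theorem~\ref{thm:main} from two single-machine bounds, which are proved in Sections~\ref{sec:q} and~\ref{sec:p}. Section~\ref{sec:tight} proves the tightness results, and Section~\ref{sec:tech} proves the technical lemmas.

\paragraph{Preliminaries.}
Fix a machine and a deterministic input set $s\subsetneq\S$, and drop the machine index. Write $\rho=\sqrt r$, $t=|s|$, $U=\S\setminus s$ and $u=|U|=K-t$. After rescaling, $\sigma=1$, the columns have unit norm, and $|\theta_k|\ge\rho T/\lambda$ for $k\in\S$.

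Let $\P_I$ be the orthogonal projection onto the span of the columns indexed by $I$. For $i\notin s$ define
\[
\vv_i=(\mathbf I-\P_s)\x_i,\qquad \f=\sum_{k\in U}\theta_k\vv_k,\qquad a_i=\ip{\vv_i}{\f},\qquad Z_i=a_i+\ip{\vv_i}{\err}.
\]
The machine votes for the index that maximizes $|Z_i|$. Let $p_i$ be the probability that it votes for $i$, and let $q=\sum_{k\in U}p_k$. Changing the signs of both $\x_k$ and $\theta_k$ does not affect the vote, so we assume $a_k\ge0$ for all $k\in U$.

Let $\bar\theta$ and $\bar a$ be the averages of $|\theta_k|$ and $a_k$ over $k\in U$. For $0\le h\le K+1$ let $\delta_h=h\mu^2/(1-(h-1)\mu)$. This increases with $h$, and $\delta_K=\nu$. Finally, set
\[
\delta=\delta_t,\qquad g=1+\delta/\mu,\qquad \ell=1-\mu-2\delta,\qquad H=g\mu u\bar\theta .
\]
Part (a) of the next lemma is standard, and is also used by \citet{akn24}.

\begin{lemma}\label{lem:geo}
Under \eqref{eq:mip} the following hold.
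\begin{enumerate}
\item[(a)] If $|I|\le K+1$ and $i\notin I$, then $\|\P_I\x_i\|^2\le\delta_{|I|}$. For distinct $i,l\notin s$, we have $1-\delta\le\|\vv_i\|^2\le1$ and $|\ip{\vv_i}{\vv_l}|\le\mu+\delta=g\mu$.
\item[(b)] $1\le g\le2$, $0<\ell\le1$ and $1-\ell\le g^2\mu$.
\item[(c)] $|a_i|\le H$ for $i\notin\S$, and
\[
\bar a\ge g\bar\theta(\lambda+K\mu),\qquad \bar a-H\ge g^2\lambda\bar\theta\ge g^2\rho T.
\]
If $\lambda>K\mu$, then also $\bar a-2H\ge g^2(\lambda-K\mu)\bar\theta$.
\end{enumerate}
\end{lemma}

Since $\ell>0$, any two of the $\vv_i$ are linearly independent. Hence ties among the $|Z_i|$ have probability zero.

We also need some Gaussian estimates. Part (c) below is a weak form of the bound of \citet{lopes}.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] If $0\le x\le x'$, then $\Phi^c(x)\ge e^{(x'^2-x^2)/2}\Phi^c(x')$.
\item[(b)] $2d\,\Phi^c(T)\le1/2$ for $d\ge4$. For fixed $x\ge0$, $\Phi^c(xT)=d^{-x^2+o(1)}$.
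\item[(c)] For all $\varepsilon\in(0,1)$ and $J>0$ there is $\zeta>0$ such that the following holds for large $d$. Any family of at least $d/3$ jointly Gaussian standard variables $W_i$, with pairwise correlations at most $\zeta$, satisfies $\Pr[\max_iW_i\le(1-\varepsilon)T]\le d^{-J}$.
\end{enumerate}
\end{lemma}

\paragraph{Proof outline and lemmas.}
As in \citet{akn24}, we count votes for a fixed input set and then take a union bound over input sets. This gives the following reduction.

\begin{lemma}\label{lem:vote}
Suppose that $q\ge F>0$ and $p_j\le q/(32u)$ for every machine, every $s\subsetneq\S$ and every $j\notin\S$. Then \DJO{} fails with probability at most $2^Kd\,e^{-MF/(4K)}$.
\end{lemma}

The main work is to verify its two hypotheses.

\begin{lemma}\label{lem:q}
If \eqref{eq:mip} holds, $d\ge4$ and $\rho\ge Q$, then $q\ge\frac12\Phi^c(bT)$.
\end{lemma}

\begin{lemma}\label{lem:p}
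Let $C$ and $d_0$ be sufficiently large absolute constants, $d\ge d_0$ and $K\le d/2$. Under \eqref{eq:mip} and Assumption~\ref{as:r}, $p_j\le q/(32u)$ for every $j\notin\S$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:vote}

By Lemmas~\ref{lem:q} and~\ref{lem:p}, we may apply Lemma~\ref{lem:vote} with $F=\frac12\Phi^c(bT)$. For $M\ge M_c$, the resulting failure probability is at most $\eta$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
We use two Chernoff bounds for a sum $V$ of independent Bernoulli variables:
\[
\Pr[V\le\tfrac14\E V]\le e^{-9\E V/32},\qquad \Pr[V\ge x]\le(e\,\E V/x)^x\quad\text{for }x>\E V.
\]
Fix $s\subsetneq\S$, and let $V_i$ be the number of votes for $i$ when all machines receive $s$. Let $\Sigma=\sum_mq^{(m)}\ge MF$ and $t_c=\Sigma/(4u)$.

By the first bound, $\sum_{k\in U}V_k>\Sigma/4$ except with probability at most $e^{-t_c}$. In that event $V_k>t_c$ for some $k\in U$. For $j\notin\S$ we have $\E V_j\le t_c/8$, so $\Pr[V_j\ge t_c]\le(e/8)^{t_c}\le e^{-t_c}$. Thus, except with probability $de^{-MF/(4K)}$, every most-voted index lies in $U$.

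If this holds for all $2^K-1$ proper subsets $s$ of $\S$, then by induction every round adds a new support index.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:q}}\label{sec:q}

Let $k\in U$ maximize $a_k$, and write $z=a_k\ge\bar a$. It suffices to bound from below the probability that $Z_k>|Z_i|$ for all $i\notin\S$.

\paragraph{Sparsity $K=1$.}
Here $\nu=\mu^2$ and $z\ge\rho T/(1-\mu)$. Write $Z_i=c_iZ_k+\sqrt{1-c_i^2}\,W_i$, where $c_i=\ip{\x_i}{\x_k}$ and the $W_i$ are standard Gaussians independent of $Z_k$. With probability at least $1/2$, all $|W_i|\le T$. In that event $k$ wins as soon as $Z_k>T\sqrt{(1+\mu)/(1-\mu)}$. This has probability at least $\Phi^c(bT)$.

\paragraph{Sparsity $K\ge2$.}
Now $\mu<1/3$ and $\rho\ge2\mu$. Moreover $\mu+\delta<1/2$, since $\delta\le\mu^2$ for $K=2$, and $\delta\le\mu<1/5$ for $K\ge3$. Define
\[
\omega=H/z,\qquad \psi=\mu\omega,\qquad \kappa=\nu-\psi,\qquad \Delta=(z-H)/T.
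\]
Lemma~\ref{lem:geo}(c) and \eqref{eq:nu} give $\psi\le\nu$ and $z/T\ge g\rho\mu/(\mu-\nu)$. Hence $\kappa\ge0$ and
\begin{equation}\label{eq:gap}
\Delta=\frac zT\cdot\frac{\mu-\psi}{\mu}\ge\rho\Big(1+\frac\delta\mu\Big)\Big(1+\frac{\kappa}{\mu-\nu}\Big)\ge\rho+2\delta+2\kappa .
\end{equation}

\emph{Step 1: the direction.} Let $\w=\vv_k-(\mu/z)\f$. It is nonzero, since $\ip{\w}{\vv_k}=\|\vv_k\|^2-\mu>0$. We have $\|\f\|^2=\sum_{l\in U}\theta_la_l\le u\bar\theta z\le Hz/\mu$. Therefore $\|(\mu/z)\f\|^2\le\psi$, and
\[
\|\w\|^2\le A:=\|\vv_k\|^2-2\mu+\psi,\qquad A-\delta\ge1-2\mu-2\delta>0.
\]
Decompose $\err=\tau T\w+\err'$ with $\err'\perp\w$. Then $\tau T\|\w\|$ is a standard Gaussian independent of $\err'$. Set
\[
\tau_0=\frac{(\sqrt{1-\psi}-\Delta)_+}{A-\delta}.
\]
By \eqref{eq:gap}, $\Delta\ge2\mu+2\delta$, so $\tau_0\le1$.

\emph{Step 2: one competitor.} Let $\vv=\pm\vv_i$ with $i\notin\S$, and let $\chi=(H-\ip{\vv}{\f})/z\in[0,2\omega]$. Then
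\begin{equation}\label{eq:slopes}
\ip{\vv_k-\vv}{\f}=\Delta T+\chi z,\qquad \ip{\vv_k-\vv}{\w}\ge A-\delta-\mu\chi .
\end{equation}
Since $\err'\perp\w$, we have $\ip{\vv_k-\vv}{\err'}=\ip{(\mu/z)\f-\vv}{\err'}$. This is a centered Gaussian with standard deviation at most
\[
\|(\mu/z)\f-\vv\|\le\sqrt{1-\psi+2\mu\chi}\le\sigma_{\vv}:=\sqrt{1-\psi}+\frac{\mu\chi}{\sqrt{1-\psi}} .
\]
Because $\sqrt{1-\psi}\ge1-\omega$, we also have
\[
\frac zT=\frac{\Delta}{1-\omega}\ge\frac{2\mu}{1-\omega}\ge\mu+\frac{\mu}{\sqrt{1-\psi}}.
\]
Together with \eqref{eq:slopes} and $\tau_0\le1$, this gives
\begin{equation}\label{eq:margin}
\tfrac1T\ip{\vv_k-\vv}{\f+\tau_0T\w}\ge\Delta+\tau_0(A-\delta)+\chi(z/T-\mu)\ge\sigma_{\vv}.
\end{equation}

The left side of \eqref{eq:margin} does not decrease when $\tau_0$ is replaced by any $\tau\ge\tau_0$, because $\ip{\vv_k-\vv}{\w}\ge0$. Indeed, if $u=1$, then $\w$ is a positive multiple of $\vv_k$, and $\ip{\vv_k-\vv}{\vv_k}\ge\ell>0$. If $u\ge2$, then $t\le K-2$, and since $\delta\le t\mu$,
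\[
A-\delta-\mu\chi\ge1-2\delta-2\mu-\psi\ge1-(2t+3)\mu>0.
\]

\emph{Step 3: all competitors.} There are at most $2d$ vectors $\vv$. By Lemma~\ref{lem:gauss}(b), with probability at least $1/2$ all of them satisfy $\ip{\vv_k-\vv}{\err'}>-\sigma_{\vv}T$. If also $\tau\ge\tau_0$, then $Z_k>|Z_i|$ for all $i\notin\S$. By independence,
\[
q\ge\tfrac12\Phi^c(\tau_0\sqrt A\,T).
\]

\emph{Step 4: $\tau_0\sqrt A\le b$.} Let $A_*=1-2\mu+\nu$ and $A_0=A_*-\kappa-\delta$. Then $\delta<A_0\le\min\{A,A_*\}$. The function $x\mapsto(x-\delta)/\sqrt x$ is increasing, so
\[
\frac{A-\delta}{\sqrt A}\ge\frac{A_0-\delta}{\sqrt{A_0}}\ge\frac{A_*-\kappa-2\delta}{\sqrt{A_*}} .
\]
By \eqref{eq:bQ}, $b\sqrt{A_*}\ge\sqrt{1-\nu}-\rho$ and $b/\sqrt{A_*}\le(1-2\mu)/A_*\le1$. With \eqref{eq:gap} we obtain
\[
\Delta+b\,\frac{A-\delta}{\sqrt A}\ge\sqrt{1-\nu}+\kappa\ge\sqrt{1-\nu+\kappa}=\sqrt{1-\psi},
\]
where the second inequality uses $2\sqrt{1-\nu}\ge1$. Hence $\tau_0\sqrt A\le b$. \qed

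\subsection{Proof of Lemma~\ref{lem:p}}\label{sec:p}

Define
\[
L=\min\big\{2,\sqrt{1+2\mu+\delta_{t+2}}\big\},\qquad R_0=\sqrt{(1-\mu)^2T^2+2\log(2000K)}.
\]
The following elementary bounds are proved in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:calc}
If \eqref{eq:mip} holds and $\rho\ge Q$, then $b\le1-\mu$ and
\[
(L-\ell)R_0+5\mu\le g^2QT-\mu^2T/144+O(1/T).
\]
If $\mu\le1/3$, then also $\delta_{t+2}=O(\mu)$.
\end{lemma}

\emph{Step 1: conditioning on the noise outside a plane.} Fix $j\notin\S$ and $k\in U$. Let $I=s\cup\{j,k\}$, and let $\Pi$ be the plane spanned by $\vv_j$ and $\vv_k$. Choose an orthonormal basis $\e_1=\vv_k/\|\vv_k\|$, $\e_2$ of $\Pi$, and write
\[
\err=\err_\Pi+\err_\perp,\qquad \err_\Pi=G_1\e_1+G_2\e_2 .
\]
Here $G_1,G_2$ are standard Gaussians, and $G_1,G_2,\err_\perp$ are independent. We have $\|\vv_k\|-g\mu/\|\vv_k\|\ge\ell$. So for $G_1\ge0$ and $i\notin s\cup\{k\}$,
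\begin{equation}\label{eq:plane}
Z_k-|Z_i|\ge a_k+\ell G_1-|a_i+\ip{\vv_i}{\err_\perp}|-|\ip{\vv_i}{\e_2}|\,|G_2| .
\end{equation}
For $i\notin I$ we have $|\ip{\vv_i}{\e_2}|\le5\mu$. This is trivial if $\mu>1/5$. Otherwise, the Gram matrix of $\vv_j,\vv_k$ has eigenvalues at least $\ell\ge2/5$. The projection of $\vv_i$ onto $\Pi$ then has squared norm at most $2g^2\mu^2/\ell\le20\mu^2$.

Define
\[
D_k=a_k-H,\qquad N=\max_{i\notin I}|a_i+\ip{\vv_i}{\err_\perp}|,\qquad R=\max\Big\{1,\frac{D_k}2,\frac{N-H}{L}\Big\}.
\]
The variables $N$ and $R$ are functions of $\err_\perp$. The maximum defining $N$ includes the other indices of $U$.

\emph{Step 2: the index $j$.} We claim that
\begin{equation}\label{eq:jwin}
\Pr[j\text{ wins}\mid\err_\perp]\le7\Phi^c(R).
\end{equation}
If $R=1$, this holds because $7\Phi^c(1)>1$.

Suppose $R=D_k/2$. If $j$ wins, then $|Z_j|\ge Z_k$. So $\ip{\pm\vv_j-\vv_k}{\err_\Pi}\ge D_k$ for one of the two signs, which has probability at most $2\Phi^c(R)$.

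Suppose $R=(N-H)/L$. Let $i$ attain the maximum $N$, and let $\vv=\pm\vv_i$ carry the sign of $a_i+\ip{\vv_i}{\err_\perp}$. If $j$ wins, then $|Z_j|\ge N+\ip{\vv}{\err_\Pi}$. So $\ip{\pm\vv_j-\vv}{\err_\Pi}\ge N-H$ for one of the two signs. The plane $\Pi$ lies in the range of $\P_I$ and is orthogonal to the range of $\P_s$. Each of these two Gaussians therefore has variance at most
\[
\max_\pm\|\P_I(\x_j\pm\x_i)\|^2\le\min\{4,\ 1+2\mu+\delta_{t+2}\}=L^2 .
\]
The probability is again at most $2\Phi^c(R)$, which proves \eqref{eq:jwin}.

\emph{Step 3: the index $k$.} Apply \eqref{eq:plane}, using $N\le H+LR$ for $i\notin I$, and $LR\ge1$ for $i=j$. It shows that $k$ wins whenever
\[
|G_2|\le1,\qquad G_1\ge0,\qquad \ell G_1>LR+5\mu-D_k .
\]
Let $\varphi_k=D_k-(L-\ell)R_0-5\mu$, and suppose that $\varphi_k>0$ and $R\le R_0$. Then $LR+5\mu-D_k\le\ell R-\varphi_k$, and $R\ge D_k/2\ge\varphi_k/2$. So both conditions on $G_1$ hold if $G_1>R-\varphi_k/2$. Since $\Pr[|G_2|\le1]\ge2/3$, Lemma~\ref{lem:gauss}(a) gives
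\begin{equation}\label{eq:kwin}
\Pr[k\text{ wins}\mid\err_\perp]\ge\tfrac23\Phi^c\big(R-\tfrac{\varphi_k}2\big)\ge\tfrac23e^{R\varphi_k/4}\Phi^c(R)\ge\tfrac16R\varphi_k\Phi^c(R).
\end{equation}

\emph{Step 4: summing over $k$.} Let $R_1\ge1$ and $\pi\ge0$ be numbers such that $\Pr[R<R_1]\le\pi$ for every choice of $k\in U$. Integrating \eqref{eq:kwin} over the event $R_1\le R\le R_0$ and using \eqref{eq:jwin}, we get
\begin{equation}\label{eq:pk}
p_k\ge\tfrac16R_1(\varphi_k)_+\big(p_j/7-\Phi^c(R_0)-\pi\big)_+ .
\end{equation}
Let $\bar\varphi$ be the average of $\varphi_k$ over $U$. Note that $\epsilon_dT\ge2C/T$. So for large $C$, Lemmas~\ref{lem:geo}(c) and~\ref{lem:calc} yield
\begin{equation}\label{eq:phi}
\bar\varphi\ge\epsilon_dT+\mu^2T/144-O(1/T)\ge\epsilon_dT/2+\mu^2T/144 .
\end{equation}
Summing \eqref{eq:pk} over $k\in U$ and rearranging gives
\[
p_j\le\frac{42\,q}{uR_1\bar\varphi}+7\Phi^c(R_0)+7\pi .
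\]
By Lemmas~\ref{lem:gauss}(a) and~\ref{lem:q}, and since $b\le1-\mu$, the middle term is at most $14q/(2000K)\le q/(128K)$. It therefore suffices to find $R_1$ and $\pi$ with
\begin{equation}\label{eq:goal}
R_1\bar\varphi\ge3000,\qquad 7\pi\le q/(128K).
\end{equation}

\emph{Step 5: the choice of $R_1$.} If $\bar\varphi\ge3000$, take $R_1=1$ and $\pi=0$.

Suppose $\bar\varphi<3000$, and let $C\ge12000$. Then \eqref{eq:phi} rules out $\epsilon_d=C/\sqrt{\log d}$, so $\lambda\ge(\log d)^{-1/5}\ge T^{-2/5}$. It also gives $\mu=O(T^{-1/2})$. By Lemmas~\ref{lem:calc} and~\ref{lem:geo}(c),
\[
\bar a-H=\bar\varphi+(L-\ell)R_0+5\mu=O(\sqrt T),\qquad H\le g\bar\theta\le\frac{\bar a-H}{\lambda}=O(T^{0.9}).
\]
Consider the variables $\ip{\vv_i}{\err_\perp}=\ip{(\mathbf I-\P_I)\x_i}{\err}$ for $i\notin\S\cup\{j\}$. There are at least $d/3$ of them. Their variances are at least $1-\delta_{t+2}$, and their covariances are at most $\mu+\delta_{t+2}=O(T^{-1/2})$. By Lemma~\ref{lem:gauss}(c), for $d\ge d_0$ their maximum exceeds $0.6T$ except with probability $d^{-3}$. In that event $N-H\ge0.6T-2H\ge T/2$, so $R\ge T/4$.

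Take $R_1=T/4$ and $\pi=d^{-3}$. By \eqref{eq:phi}, $R_1\bar\varphi\ge C/4\ge3000$. Since $q\ge\frac12\Phi^c(T)$ and $K\le d$, the second condition in \eqref{eq:goal} holds for $d\ge d_0$. \qed

\subsection{Proofs of Theorems~\ref{thm:exp} and~\ref{thm:floor}}\label{sec:tight}

In this section $K$, $\mu$ and $r$ are fixed and $d\to\infty$. All lower bounds come from one construction. Its support columns have pairwise inner products $-\mu$, as in the classical example showing that \eqref{eq:mip} is sharp \citep{cwx}. See \citet{akn21} for lower bounds on noisy \OMP{} at a single machine. To this structure we add one wrong column whose noise pushes its competitors down.

\paragraph{The construction.}
Fix $\gamma\ge0$ such that
\begin{equation}\label{eq:gamma}
\gamma\le\mu+\nu,\qquad \gamma^2<\mu-\nu,\qquad \gamma\le a:=\frac{K\mu\rho}{\lambda}=\frac{\rho\nu}{\mu-\nu}.
\end{equation}
Set
\[
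\alpha=\sqrt{1-\nu-\gamma^2},\qquad \varsigma=\sqrt{1-2\mu+\nu+\gamma^2},\qquad \tau_*=\frac{\alpha}{\sqrt{1-\nu}+\gamma}\le1.
\]
Split $\R^n$ orthogonally as $E_1\oplus\R\e_0\oplus E_2$, with $\dim E_1=K$ and $\|\e_0\|=1$. Choose unit vectors $\x_k\in E_1$, $k\in\S$, with pairwise inner products $-\mu$. Their Gram matrix is positive definite by \eqref{eq:mip}. The vector $\cv=\frac{\mu}{1-(K-1)\mu}\sum_{k\in\S}\x_k$ satisfies $\ip{\cv}{\x_k}=\mu$ and $\|\cv\|^2=\nu$.

Fix $j\notin\S$. For $i\notin\S\cup\{j\}$, choose unit vectors $\mathbf u_i\in E_2$ whose pairwise inner products are uniformly $o(1)$. Since $n/\log d\to\infty$, normalized random sign vectors have this property by Hoeffding's inequality. Define
\[
\x_j=\cv+\sqrt{1-\nu}\,\e_0,\qquad \x_i=\cv-\gamma\e_0+\alpha\mathbf u_i .
\]
These are unit vectors, and their inner products with the support columns equal $\mu$. Also $\ip{\x_j}{\x_i}=\nu-\gamma\sqrt{1-\nu}$ and $\ip{\x_i}{\x_{i'}}=\nu+\gamma^2+o(1)$. By \eqref{eq:gamma}, the coherence is $\mu$ for large $d$.

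Give every machine this matrix. Let $\sigma=1$ and $\theta_k=\rho T/\lambda$ for all $k\in\S$.

\begin{lemma}\label{lem:bad}
In the first round, $q\le d^{-(\alpha-\rho)_+^2/\varsigma^2+o(1)}$. If $\rho<\alpha-\tau_*\varsigma$, then the success probability of \DJO{} tends to zero uniformly in $M$.
\end{lemma}

\begin{proof}
The mean of $Z_l$ is $(a+\rho)T$ for $l\in\S$, and $aT$ otherwise. For $i\notin\S\cup\{j\}$ write $Z_i=Y+\alpha W_i$, where $Y=\ip{\cv-\gamma\e_0}{\y}$ and $W_i=\ip{\mathbf u_i}{\err}$.

Fix $\varepsilon\in(0,1)$ and $J>0$. By Lemma~\ref{lem:gauss}(c), both $\max_iW_i$ and $\max_i(-W_i)$ exceed $(1-\varepsilon)T$, except with probability $2d^{-J}$. In that event $\max_i|Z_i|\ge|Y|+\alpha(1-\varepsilon)T$. So $k\in\S$ can win only if $|Z_k-Y|\ge\alpha(1-\varepsilon)T$. Since $Z_k-Y\sim\mathcal N(\rho T,\varsigma^2)$,
\[
q\le2K\Phi^c\big((\alpha(1-\varepsilon)-\rho)T/\varsigma\big)+2d^{-J}.
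\]
As $\varepsilon$ and $J$ are arbitrary, the first claim follows.

Now let $\rho<\alpha-\tau_*\varsigma$, fix $\tau>\tau_*$, and put $G=\ip{\e_0}{\err}$. The events
\[
\|\P_\S\err\|\le1,\qquad \max_i|W_i|\le T,\qquad G\ge\tau T
\]
are independent, and their intersection has probability $d^{-\tau^2+o(1)}$. On it, using $a\ge\gamma\tau_*$,
\[
Z_j\ge aT+\sqrt{1-\nu}\,G-1,\qquad |Z_i|\le(a-\gamma\tau_*)T+\gamma(G-\tau_*T)+\alpha T+1 .
\]
Hence $Z_j-|Z_i|\ge(\sqrt{1-\nu}-\gamma)(G-\tau_*T)-2$, which is positive for large $d$. For $k\in\S$ and large $d$ we also have $|Z_k|\le(a+\rho)T+1<Z_j$, because
\[
\rho<\alpha-\tau_*\varsigma\le\alpha-\tau_*\gamma=\tau_*\sqrt{1-\nu}.
\]
So $j$ wins on this event, and $p_j\ge d^{-\tau_*^2-o(1)}$. Since $(\alpha-\rho)/\varsigma>\tau_*$, it follows that $q/p_j\to0$.

Let $V_\S$ be the total number of first-round votes for support indices. Success requires $V_\S\ge\max\{V_j,1\}$. Given $V_\S+V_j=h\ge1$, the variable $V_\S$ is binomial with parameters $h$ and $q/(q+p_j)$. By Markov's inequality, $V_\S\ge h/2$ has conditional probability at most $2q/p_j$. This bound does not depend on $h$ or $M$.
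\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
With $\eta=1/d$ we have $M_c=d^{b^2+o(1)}$, so Theorem~\ref{thm:main} covers $\beta>b^2$. For $\beta<b^2$, apply Lemma~\ref{lem:bad} with $\gamma=0$. Then $Mq\le d^{\beta-b^2+o(1)}\to0$. With probability tending to one, no support index receives a vote in the first round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
(a) The bound $Q$ follows from Theorem~\ref{thm:main}. For the second bound, suppose that $\rho':=\rho(\lambda-K\mu)/\lambda>\mu$. We show that $M=d^2$ machines suffice. We may assume $\rho\le1$, since otherwise Theorem~\ref{thm:main} applies.

Fix a machine, $s\subsetneq\S$ and $j\notin\S$, and let $k\in U$ maximize $a_k$. Use the decomposition of Step~1 in Section~\ref{sec:p}, and define
\[
N_0=\max_{i\notin\S\cup\{j\}}|\ip{\vv_i}{\err_\perp}|,\qquad \tilde R=\max\{N_0-H,\ \rho T/2\}.
\]
The inequality of \citet{anderson} states that $\Pr[\mathbf W+\mathbf h\in B]\le\Pr[\mathbf W\in B]$ for a centered Gaussian vector $\mathbf W$, a fixed vector $\mathbf h$ and a symmetric convex set $B$. We apply it conditionally on $\err_\Pi$, which determines $Z_j$ and $Z_k$, with $B$ the cube of half-width $|Z_j|$. This gives
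\[
p_j\le\Pr\big[|Z_j|\ge|Z_k|,\ |Z_j|\ge N_0\big]\le2\,\E\Phi^c(\tilde R).
\]
The last step conditions on $\err_\perp$, and uses $|a_j|\le H$ and $a_k-H\ge\rho T$.

By Lemma~\ref{lem:geo}(c), $a_k-2H\ge g^2\rho'T$. So by \eqref{eq:plane}, $k$ beats every non-support index if
\[
|G_2|\le1,\qquad G_1\ge0,\qquad \ell G_1>\tilde R+1-g^2\rho'T.
\]
Let $c=(\rho'-\mu)/2$, so that $0<cT\le\tilde R$. If $\tilde R\le T$ and $d$ is large, Lemma~\ref{lem:geo}(b) gives $\tilde R+1-g^2\rho'T\le\ell\tilde R-cT$. Hence, by Lemma~\ref{lem:gauss}(a),
\[
q\ge\tfrac23\E\big[\Phi^c(\tilde R-cT);\,\tilde R\le T\big]\ge\tfrac23d^{c^2}\,\E\big[\Phi^c(\tilde R);\,\tilde R\le T\big].
\]
Since $\Pr[\tilde R\le T]\ge\Pr[N_0\le T]\ge1/2$,
\[
\E\big[\Phi^c(\tilde R);\,\tilde R\le T\big]\ge\tfrac12\Phi^c(T)\ge\E\big[\Phi^c(\tilde R);\,\tilde R>T\big].
\]
Therefore $q\ge d^{c^2}p_j/6$ and $q\ge d^{c^2}\Phi^c(T)/3$. For large $d$, Lemma~\ref{lem:vote} applies with $F=1/d$, and the failure probability with $M=d^2$ tends to zero.

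(b) Apply Lemma~\ref{lem:bad} with $\gamma=0$, for which $\tau_*=1$.

(c) Let $J=1$ for the first claim and $J=2$ for the second. An instance of SNR at least $r$ also has SNR at least any smaller value. So it suffices to prove failure at $\rho=J\mu-C'\mu^2$, and we may assume that this number is positive. Taking $C'\ge2000$ then forces $\mu<0.001$.

Let $\omega_*=\nu/\mu=K\mu/(1+\mu-K\mu)$. Then $\omega_*\le49/51$, and if $J=2$ also $\omega_*\ge0.3/0.701>\sqrt2-1$. Choose
\[
\gamma=\rho-(1-\omega_*)\rho/J.
\]
Thus $\gamma=\omega_*\rho$ for $J=1$, and $\gamma=(1+\omega_*)\rho/2$ for $J=2$. In both cases $\gamma\le\mu+\nu$ and $\gamma^2\le4\mu^2<\mu-\nu$. The last condition in \eqref{eq:gamma} reads $\gamma\le\rho\omega_*/(1-\omega_*)$. It is clear for $J=1$, and for $J=2$ it is equivalent to $\omega_*\ge\sqrt2-1$.

Since $\nu$ and $\gamma$ are $O(\mu)$, Taylor expansion gives
\begin{align*}
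\alpha-\tau_*\varsigma&=\tau_*\big(\sqrt{1-\nu}+\gamma-\varsigma\big)=\mu-\nu+\gamma+O(\mu^2)\\
&=\rho+(1-\omega_*)C'\mu^2/J+O(\mu^2).
\end{align*}
The implied constant does not depend on $C'$. For large $C'$ the right side exceeds $\rho$, and Lemma~\ref{lem:bad} applies.
\end{proof}

\subsection{Proofs of technical lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
(a) By Gershgorin's theorem, the Gram matrix of the columns in $I$ has eigenvalues at least $1-(|I|-1)\mu>0$. The inner products of $\x_i$ with these columns have sum of squares at most $|I|\mu^2$. Hence $\|\P_I\x_i\|^2\le\delta_{|I|}$. The other bounds follow from $\ip{\vv_i}{\vv_l}=\ip{\x_i}{\x_l}-\ip{\P_s\x_i}{\P_s\x_l}$ and the Cauchy--Schwarz inequality.

(b) We have $0\le\delta\le\nu<\mu$. If $K=1$ then $\ell=1-\mu$, and otherwise $\ell\ge1-3\mu>0$. Also $1-\ell=(2g-1)\mu\le g^2\mu$.

(c) Part (a) gives $|a_i|\le H$ for $i\notin\S$. For $k\in U$ it gives
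\[
a_k\ge(1-\delta)|\theta_k|-g\mu(u\bar\theta-|\theta_k|)=(1+\mu)|\theta_k|-H.
\]
Since $1+\mu=g(1+\mu-t\mu)$, averaging yields $\bar a\ge g\bar\theta(1+\mu-K\mu)=g\bar\theta(\lambda+K\mu)$. Therefore
\[
\bar a-H\ge g\bar\theta(\lambda+t\mu),\qquad \bar a-2H\ge g\bar\theta(\lambda-K\mu+2t\mu).
\]
The remaining claims follow from $g=1+t\mu/(1-(t-1)\mu)\le1+t\mu/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Part (a) holds because $e^{x^2/2}\Phi^c(x)=(2\pi)^{-1/2}\int_0^\infty e^{-xw-w^2/2}\,dw$ is decreasing in $x$. Part (b) follows from the standard bounds $\frac{x}{1+x^2}\le\sqrt{2\pi}\,e^{x^2/2}\Phi^c(x)\le\frac1x$ for $x>0$.

For (c), the inequality of \citet{slepian} states that increasing the correlations of standard Gaussians does not decrease $\Pr[\max_iW_i\le x]$. We may thus take $W_i=\sqrt\zeta\,G_0+\sqrt{1-\zeta}\,G_i$, with independent standard Gaussians $G_0,G_1,\dots$. With $c=(1-\varepsilon/2)/\sqrt{1-\zeta}$, the probability in question is at most
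\[
\Phi^c\big(\varepsilon T/(2\sqrt\zeta)\big)+\big(1-\Phi^c(cT)\big)^{d/3}\le d^{-\varepsilon^2/(4\zeta)}+\exp\big(-d^{1-c^2+o(1)}\big).
\]
Choose $\zeta$ so small that $c<1$ and $\varepsilon^2/(4\zeta)>J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
For every $\mu\in(0,1)$,
\begin{equation}\label{eq:elem}
\sqrt{1-\mu^2}-(1-\mu)^2\le2\mu-\tfrac32\mu^2-\tfrac18\mu^4\le Q-\mu^2/72 .
\end{equation}
The last step is clear for $\mu\le1/3$. For $\mu>1/3$ it follows from $2\mu-\frac32\mu^2\le\frac23$. Since $\nu\ge\mu^2$ and $\rho\ge Q$, we get $b\le(\sqrt{1-\mu^2}-\rho)_+/(1-\mu)\le1-\mu$.

Next we show that
\begin{equation}\label{eq:Ll}
(L-\ell)(1-\mu)\le g^2Q-\mu^2/72 .
\end{equation}
If $\mu>1/3$, then $K=1$, $t=0$, $g=1$, $\ell=1-\mu$ and $L\le\sqrt{(1+\mu)/(1-\mu)}$. So \eqref{eq:Ll} follows from \eqref{eq:elem}.

If $\mu\le1/3$, then
\[
(1-\mu)\delta_{t+2}\le4\delta+2\mu^2.
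\]
For $t=0$ this is an equality, and for $t=1$ it reads $3(1-\mu)/(1-2\mu)\le6$. For $t\ge2$, the bound $\mu<1/(2t+1)$ gives $\delta_{t+2}/\delta_t\le((t+2)/t)^2\le4$. In particular, $\delta_{t+2}=O(\mu)$. Using $L\le1+\mu+\delta_{t+2}/2$,
\[
(L-\ell)(1-\mu)\le(2\mu+2\delta+\tfrac12\delta_{t+2})(1-\mu)\le2\mu+4\delta-\mu^2\le2g^2\mu-\mu^2,
\]
which proves \eqref{eq:Ll}.

It remains to bound $\Gamma=(L-\ell)(R_0-(1-\mu)T)+5\mu$. If $\mu\le1/3$, then $L-\ell\le12\mu$ and $R_0-(1-\mu)T\le\frac32\log(2000K)/T$. Since $\mu\le1/K$, this gives $\Gamma=O(\mu+1/T)$. If $\mu>1/3$, then $\Gamma\le2\sqrt{2\log2000}+5=O(\mu)$. In both cases the AM--GM inequality gives $\Gamma\le\mu^2T/144+O(1/T)$. Adding $T$ times \eqref{eq:Ll} completes the proof.
\end{proof}

\end{document}
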